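\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\pfof}[1]{\bigskip\noindent\underline{\textbf{Proof of Theorem \ref{#1}}}\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{When is collaborative price setting stable?\\ A characterization for analytic choice models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\emph{Competing operators may be allowed to set prices jointly if they respect a safeguard, such as a constant combined market share. Schlicher and Lurkin showed that, under this safeguard and multinomial logit demand, the joint profit always has a core allocation. We determine how far this extends among real-analytic, quasi-linear discrete choice models with strict substitutes and at least three operators. A safeguard imposes one analytic, strictly monotone equality constraint on each coalition, while outsiders keep their prices. It is stable if the core is non-empty for all costs and all initial prices. We prove that the market share safeguard is stable exactly for marginal distribution models with concave revenue curves, and that the safeguard of constant consumer surplus is stable exactly when the choice among operators is logit. With at least four operators, no safeguard is stable for any non-degenerate probit model, nor for broad classes of nested and mixed logit models. For four or more operators we also characterize all pairs of a choice model and a safeguard under which every group of operators always has optimal prices and a core allocation. The safeguard must then fix a weighted market share, and a market share exchange rule yields a core allocation. Finally, a nested logit model with $L$ nests, all non-trivial, needs exactly $L$ market-wide constraints.}
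\end{abstract}

\begin{keyword}
game theory \sep choice-based pricing \sep core \sep marginal distribution model \sep antitrust exemption
\end{keyword}
\end{frontmatter}

\section{Introduction}

Price agreements between competitors are normally prohibited. They can be exempted when consumers share in the benefits and competition is not eliminated, which makes them an option for, e.g., small operators of shared bikes and scooters. Such an agreement has to pass two tests. The authority will ask for a safeguard that keeps the agreement from becoming an ordinary cartel. The operators will ask for a division of the joint profit that no group of them can improve upon by leaving.

\citet{SL} showed that both tests can be passed. In their transport choice (TC) game, travelers follow the multinomial logit (MNL) model, and each coalition may change its prices as long as its combined market share stays the same. Their market share exchange rule gives a core allocation for all costs and all initial prices. They name the study of more advanced choice models as a direction for future research. This question is important because the MNL model rules out that some services are closer substitutes than others. The same question can be asked about the safeguard: an authority may prefer to protect consumer surplus, or to fix a price index.

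In this paper, we answer both questions for real-analytic choice models with quasi-linear utility and strict substitutes, a class that contains nested logit, probit, and mixed logit with bounded positive price sensitivity. There are $n\ge3$ operators. A safeguard assigns to each coalition an analytic, strictly monotone function of prices that it must keep constant, and different coalitions may have unrelated functions. We call a safeguard stable if it has the property found by Schlicher and Lurkin: the core is non-empty for all costs and initial prices.

We first show that stability forces the demand of each operator to depend only on its own price and on the regulated quantity. For $n\ge4$, this excludes every safeguard under probit demand and under broad classes of nested and mixed logit models. We then give three exact characterizations. The market share safeguard is stable if and only if demand follows a marginal distribution model with concave revenue curves. The consumer surplus safeguard is stable if and only if the choice among operators is logit. If $n\ge 4$, and every group of operators must always have optimal prices and a core allocation, then the only possible safeguards are weighted market shares, and we identify the choice models that go with them. In all three cases, a market share exchange rule sustains the collaboration. So the main ingredients of the TC game, which may look like modelling conveniences, are largely forced by stability. Finally, we study how many constraints are needed when one is not enough.

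Section \ref{sec:lit} discusses earlier work and Section \ref{sec:pre} contains preliminaries. Section \ref{sec:sit} introduces safeguards and the game. The characterizations are in Section \ref{sec:main} and the allocation rule is in Section \ref{sec:rule}. Section \ref{sec:ext} treats several constraints and Section \ref{sec:con} concludes. We outline the main proofs in the text and give all proofs in full in Appendix A.

\section{Related literature}\label{sec:lit}

\subsection{Choice-based pricing and price aggregators}

Logit pricing problems are usually solved by taking market shares as variables, in which profit is concave (see, e.g., \citealp{LH}). This approach extends to the marginal distribution model (MDM) of \citet{NST}, which contains the MNL model \citep{Mishra} and the additive perturbed utility model of \citet{FIS}. \citet{Yan} use concave revenue curves to make MDM pricing tractable, and \citet{Ruan} characterize the MDM through choices from different assortments. In these papers there is no cooperation between sellers. In ours, both the MDM and the concavity are conclusions, drawn from the non-emptiness of the core.

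Demand systems in which rivals' prices act through an aggregator are widely used in oligopoly theory \citep{NS18,AEP}. Their functional forms are studied by \citet{Fally}, and \citet{FL} relate the number of aggregators to the rank of cross-price effects. Our use of symmetric cross-price effects to identify functional forms follows this literature. The demand systems of our Theorem \ref{th:cs} are of the generalized MNL form of \citet{NS23}, who obtain that form, together with generalized CES, from an aggregation property of multiproduct firms.

\subsection{Cooperative game theory}

The closest work is \citet{SL}, whose game we adopt. Cooperative Bertrand games with linear demand are studied by \citet{Lardon}, and \citet{Cummings} design pricing alliances for transport networks. \citet{Du} characterize the core of a class of nonlinear optimization games with packing constraints, which includes an MNL assortment game. We are not aware of earlier work that determines which demand systems or which constraints make a price agreement stable.

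\citet{SS} showed that players with concave utilities who trade a commodity always have a core allocation, given by competitive prices. The sufficiency parts of our results use their argument, and extend the rule of Schlicher and Lurkin. Our main contribution is necessity. We assume neither concavity nor the absence of externalities, and show that stability implies both.

\section{Preliminaries on Discrete Choice and Cooperative Game Theory}\label{sec:pre}

\subsection{Discrete Choice Theory}

Let $N=\{1,\dots,n\}$, with $n\ge3$, be a set of operators who offer one service each. Alternative $0$ is not to buy, and has price $x_0=0$. We write $\partial_j$ for the derivative with respect to price $x_j$, and $\nabla_M$ for the gradient with respect to $x_M=(x_i)_{i\in M}$. Analytic always means real-analytic.

\begin{definition}\label{def:model}
A choice model is an analytic function $S:\R^N\to\R$, the consumer surplus, with market shares $D_i=-\partial_iS$ for $i\in N$ and $D_0=1-\sum_{i\in N}D_i$, such that
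\begin{itemize}
\item[(A1)] $a_{ij}:=\partial_jD_i>0$ for all $j\in N$ and $i\in N\cup\{0\}$ with $i\ne j$;
\item[(A2)] $|S(x)-\max\{0,-x_1,\dots,-x_n\}|\le C$ for some constant $C$ and all $x$.
\end{itemize}
\end{definition}

Condition (A1) says that the alternatives are strict substitutes. Condition (A2) holds for every random utility model $S(x)=\E\max_{i\in N\cup\{0\}}(\xi_i-x_i)$ with integrable valuations $\xi_i$. Three standard families of choice models are the following.

\emph{Probit:} $S(x)=\E\max\{0,\xi_1-x_1,\dots,\xi_n-x_n\}$, where $\xi$ is normally distributed with a non-singular covariance matrix.

\emph{Nested logit:} $N$ is partitioned into nests $N_1,\dots,N_L$ with parameters $\sigma_l\in(0,1]$, and for some $\alpha\in\R^N$ and $\beta>0$,
$$S(x)=\frac1\beta\ln\Big(1+\sum_{l=1}^L\Big(\sum_{i\in N_l}e^{(\alpha_i-\beta x_i)/\sigma_l}\Big)^{\sigma_l}\Big).$$
If all $\sigma_l=1$, this is the MNL model. Let $Q_l=\sum_{i\in N_l}D_i$. For $i\in N_l$ and $j\in N\setminus\{i\}$ one has the familiar formulas (see \citealp{Berry})
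\begin{align}
\beta x_i&=\alpha_i-\sigma_l\ln D_i-(1-\sigma_l)\ln Q_l+\ln D_0,\label{eq:berry}\\
a_{ij}&=\beta D_iD_j\Big(1+\frac{1-\sigma_l}{\sigma_lQ_l}\mathbf 1_{\{j\in N_l\}}\Big).\label{eq:nl}
\end{align}

\emph{Mixed logit:} $S(x)=\E\big[\beta^{-1}\ln(1+\sum_{i\in N}e^{\alpha_i-\beta x_i})\big]$, where $\alpha$ is an integrable random vector and $\beta$ is a random variable with values in a compact subset of $(0,\infty)$. Here $a_{ij}=\E[\beta s_is_j]$, with $s_i$ the logit share of alternative $i$ given $(\alpha,\beta)$.

\subsection{Cooperative Game Theory}

A game $(N,v)$ assigns a worth $v(M)\in\R$ to each coalition $M\subseteq N$, with $v(\emptyset)=0$. For a vector $y$ we write $y(M)=\sum_{i\in M}y_i$. The core consists of all $y\in\R^N$ with $y(N)=v(N)$ and $y(M)\ge v(M)$ for all $M\subseteq N$. The subgame on $T\subseteq N$ is the restriction of $v$ to subsets of $T$.

\section{Transport Choice situations and safeguards}\label{sec:sit}

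Fix a choice model $S$. A situation is a pair $(p,c)\in\R^N\times\R^N$ of initial prices and unit costs. We allow negative values because prices and costs can be measured net of quality: raising all valuations of a service by one unit amounts to lowering its price and its cost by one unit. At prices $x$, operator $i$ earns $\pi_i(x)=(x_i-c_i)D_i(x)$. We write $\Pi_M=\sum_{i\in M}\pi_i$ and $\Pi=\Pi_N$.

\begin{definition}
A safeguard $g$ assigns to every non-empty $M\subseteq N$ an analytic function $g_M:\R^N\to\R$ with $\partial_ig_M<0$ for all $i\in M$. The TC game of situation $(p,c)$ is given by
$$v(M)=\sup_{x\in F_M(p)}\Pi_M(x),\qquad F_M(p)=\{x\in\R^N\mid x_{N\setminus M}=p_{N\setminus M},\ g_M(x)=g_M(p)\}.$$
\end{definition}

These values are finite by Lemma \ref{lem:basic}(b) in Appendix A. The \emph{market share safeguard} is $g_M=\sum_{i\in M}D_i$. With MNL demand it gives the game of \citet{SL}. The \emph{consumer surplus safeguard} is $g_M=S$. A third example is a price index, $g_M=-\sum_{i\in M}x_i$. Throughout, we write $G=g_N$.

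\begin{definition}
A safeguard is stable for $S$ if the TC game of every situation has a non-empty core. It is totally stable if, in every situation and for every non-empty $T\subseteq N$, the supremum defining $v(T)$ is attained and the subgame on $T$ has a non-empty core.
\end{definition}

Total stability is the relevant notion if any group of operators in the market may apply for the exemption. The next example shows that an arbitrarily small departure from the MNL model can empty the core, even if the initial prices are competitive.

\begin{example}\label{ex:nash}
Take the market share safeguard and a nested logit model with bike operators $\{1,2\}$, scooter operators $\{3,4\}$, equal $\alpha_i$, $\beta=1$ and $\sigma_1=\sigma_2=\sigma<1$. Let all initial prices be equal, let $q$ be the common share, and let all margins $p_i-c_i$ equal $m$, where $1/m=(1+1/\sigma)/2-q$. The function $-\partial_i\ln D_i=1/\sigma-(1/\sigma-1)D_i/Q_l-D_i$ increases in $x_i$ and equals $1/m$ at $p$. So $p$ is a Nash equilibrium.

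By \eqref{eq:berry}, on $F_N(p)$ the joint profit is a constant minus $\sigma\sum_iD_i\ln D_i+(1-\sigma)\sum_lQ_l\ln Q_l$. It is therefore maximal at $p$, and the only candidate for the core is $(\pi_i(p))_{i\in N}$. For $M=\{1,2,3\}$, we have at $p$
$$(\partial_1\Pi_M,\partial_3\Pi_M)=m\,(a_{12}+a_{13},\,2a_{13}),\qquad(\partial_1g_M,\partial_3g_M)=-(a_{13}+a_{01},\,a_{12}+a_{01}).$$
As $a_{12}>a_{13}$, these vectors are not parallel. Hence $v(M)>\Pi_M(p)$ and the core is empty.

For instance, let $\sigma=0.5$ and $q=0.05$. If $M$ raises both bike prices by $0.230$ and cuts price 3 by $0.228$, its shares become $(0.04,0.04,0.07)$ and its profit rises from $0.1034$ to $0.1059$. The gain comes at the expense of operator 4. $\hfill\diamond$
\end{example}

\section{Stable Transport Choice Games}\label{sec:main}

We first show that a stable safeguard has to remove externalities like that of Example \ref{ex:nash} completely.

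\begin{definition}
The pair $(S,g)$ is aggregative if
\begin{equation}\label{eq:common}
F_M(p)=\{x\mid x_{N\setminus M}=p_{N\setminus M},\ G(x)=G(p)\}\quad\text{for all }M\text{ and }p,
\end{equation}
and there are functions $\psi_i$ with $D_i(x)=\psi_i(x_i,G(x))$ for all $i\in N$ and all $x$.
\end{definition}

\begin{theorem}\label{th:agg}
If $g$ is stable for $S$, then $(S,g)$ is aggregative. Moreover, if $(S,g)$ is not aggregative, then for almost every $(c,\gamma)\in\R^N\times\R$ the core is empty whenever $p$ maximizes $\Pi$ subject to $G=\gamma$.
\end{theorem}

The proof considers initial prices that are already optimal for $N$. A non-empty core makes them optimal for every coalition, which gives a system of first-order conditions. Profit need not be concave, so these conditions are not available at all prices. We show that they hold on a set of positive measure, and extend them by analyticity. Theorem \ref{th:agg} leads to the following impossibility result.

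\begin{theorem}\label{th:no}
Let $n\ge4$. No safeguard is stable for
\begin{itemize}
\item[(a)] a probit model;
\item[(b)] a nested logit model in which some nest with $\sigma_l<1$ contains at least two operators and omits at least two;
\item[(c)] a mixed logit model in which $\alpha_1-\alpha_2$ and $\alpha_3-\alpha_4$ are almost surely constant, but the pair $(\beta,\alpha_1-\alpha_3)$ is not.
\end{itemize}
\end{theorem}

Part (c) covers two bike operators and two scooter operators whose travelers differ in price sensitivity or in their taste for bikes over scooters. We now turn to the exact characterizations, starting with the original game.

\begin{theorem}\label{th:ms}
The market share safeguard is stable for a choice model $S$ if and only if there are analytic functions $\varphi_0,\dots,\varphi_n$ on $(0,1)$, with negative derivatives, such that
\begin{equation}\label{eq:mdm}
x_i=\varphi_i(D_i(x))-\varphi_0(D_0(x))\quad\text{for all }i\in N\text{ and }x\in\R^N,
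\end{equation}
and $q\mapsto q\varphi_i(q)$ is concave for every $i\in N$. In that case it is totally stable.
\end{theorem}

Equation \eqref{eq:mdm} describes the MDM in which the valuation of alternative $i$ exceeds $\varphi_i(q)$ with probability $q$. The function $q\varphi_i(q)$ is the revenue curve of that valuation, and its concavity is the regularity condition of auction theory \citep{BR}. An example is $\varphi_i(q)=\alpha_i-\tau_i\ln q$ with arbitrary $\tau_0,\dots,\tau_n>0$, which is the MNL model when all $\tau_i$ are equal.

\begin{theorem}\label{th:cs}
The consumer surplus safeguard is stable for a choice model $S$ if and only if there are $\alpha\in\R^N$ and $\beta>0$ such that
\begin{equation}\label{eq:logit}
\frac{D_i(x)}{D_j(x)}=\frac{e^{\alpha_i-\beta x_i}}{e^{\alpha_j-\beta x_j}}\quad\text{for all }i,j\in N\text{ and }x\in\R^N.
\end{equation}
In that case it is totally stable.
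\end{theorem}

So the logit formula, including its common price sensitivity, follows from the requirement that agreements which leave consumer surplus unchanged can always be sustained. Our last characterization lets both the choice model and the safeguard vary.

\begin{definition}\label{def:reg}
The pair $(S,g)$ is regular if \eqref{eq:common} holds and
\begin{equation}\label{eq:reg}
x_i=\varphi_i(D_i(x))-B_i(G(x))\quad\text{for all }i\in N\text{ and }x\in\R^N,
\end{equation}
where $B_i$ is analytic on the range of $G$, $\varphi_i$ is analytic on $(0,1)$, $\varphi_i'<0$, and $q\varphi_i(q)$ is concave.
\end{definition}

\begin{theorem}\label{th:all}
Let $n\ge4$. A safeguard $g$ is totally stable for a choice model $S$ if and only if $(S,g)$ is regular.
\end{theorem}

The necessity proofs of Theorems \ref{th:ms}--\ref{th:all} have the same plan. Using Theorem \ref{th:agg}, we find coordinates in which the operators trade a single commodity, with utilities that need not be concave. We then take optimal allocations for the totals $s-\varepsilon$ and $s+\varepsilon$, and regroup them into plans for three coalitions in one game with total $s$. The core inequalities of these coalitions yield concavity (Lemma \ref{lem:exchange}). In Theorems \ref{th:cs} and \ref{th:all}, we finally vary the costs to identify the commodity as market share.

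\begin{remark}
The necessity proofs of Theorems \ref{th:agg}--\ref{th:cs} use only positive costs. That of Theorem \ref{th:all} uses costs of both signs, as well as the existence of optimal prices.
\end{remark}

\section{Allocation rules}\label{sec:rule}

We next show that a regular safeguard is a constraint on a weighted market share, and that the market share exchange (MSE) rule extends to it.

\begin{theorem}\label{th:mse}
Let $(S,g)$ be regular. Then $g$ is totally stable. In a situation $(p,c)$, let $e=D(p)$ and $b_i=B_i'(G(p))$. Then all $b_i>0$, and $D=(D_i)_{i\in N}$ maps $F_M(p)$ bijectively onto
\begin{equation}\label{eq:shares}
\Big\{q\in\R_{++}^N\ \Big|\ q_{N\setminus M}=e_{N\setminus M},\ \sum_{i\in M}b_iq_i=\sum_{i\in M}b_ie_i\Big\}.
\end{equation}
If $p^*$ is optimal for $N$ and $q^*=D(p^*)$, then $\lambda=(p_i^*-c_i+q_i^*\varphi_i'(q_i^*))/b_i$ does not depend on $i$, and the core contains the allocation
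$$MSE_i=\pi_i(p^*)-\lambda b_i(q_i^*-e_i),\qquad i\in N.$$
\end{theorem}

Each operator keeps its profit and trades weighted market share at price $\lambda$. In Theorems \ref{th:ms} and \ref{th:cs} the weights are equal. For MNL demand we get $\lambda b_i=p_i^*-c_i-1/\beta$, which is the exchange price of \citet{SL}.

\section{An extension to several constraints}\label{sec:ext}

When no safeguard is stable, an authority could monitor more than one quantity. A \emph{$K$-index safeguard} is an arbitrary analytic map $G:\R^N\to\R^K$, with feasible sets defined by \eqref{eq:common}. The game and stability are defined as before.

\begin{theorem}\label{th:K}
\begin{itemize}
\item[(a)] If a $K$-index safeguard is stable for $S$, then for all disjoint $I,J\subseteq N$ the matrix $(a_{ij}(x))_{i\in I,j\in J}$ has rank at most $K$ at every $x$.
\item[(b)] For a nested logit model with $L$ nests, each with $\sigma_l<1$ and at least two operators, the least $K$ that admits a stable $K$-index safeguard is $L$. The nest shares $(Q_1,\dots,Q_L)$ form such a safeguard.
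\item[(c)] For a mixed logit model in which $\alpha$ is constant and $\beta$ has infinite support, a stable $K$-index safeguard has $K\ge\lfloor n/2\rfloor$.
\end{itemize}
\end{theorem}

\begin{example}
Return to the model of Example \ref{ex:nash}. If the authority fixes the total share of bikes and the total share of scooters separately, then the core is non-empty in every situation. A core allocation is given by the MSE rule with one exchange price for bikes and one for scooters. By Theorem \ref{th:no}, no safeguard with one constraint per coalition achieves this. $\hfill\diamond$
\end{example}

\section{Conclusions}\label{sec:con}

Within the class of Definition \ref{def:model}, we determined when the stability found by \citet{SL} survives a change of the choice model or of the safeguard. A constant market share works exactly for marginal distribution models with concave revenue curves. A constant consumer surplus works exactly for logit choice among the operators. With four or more operators, only weighted market shares can be totally stable. Richer substitution patterns call for more constraints, and a random price sensitivity can make their number grow linearly with the number of operators.

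Our results concern guarantees over all costs and initial prices. An unstable safeguard may still give a non-empty core in a particular market. Example \ref{ex:nash} shows that starting from a Nash equilibrium does not remove the problem, but we have not characterized the models that are stable at all Nash equilibria. That question remains open, as do the cases of non-analytic demand and of outsiders who adjust their prices.

\section*{Appendix A}

We first prove three lemmas and then the theorems. The proof of Theorem \ref{th:mse} relies only on Lemmas \ref{lem:basic} and \ref{lem:agg}, so it may be used in the proofs that precede it. We use two standard facts: an analytic function on $\R^d$ is either identically zero or has a Lebesgue-null zero set, and a $C^1$ map from $\R^d$ to $\R^d$ sends null sets to null sets.

Let $\Delta=\{q\in\R^N_{++}\mid q(N)<1\}$ and let $A(x)=(-\partial_jD_i(x))_{i,j\in N}$ be the Hessian of $S$. Part (a) of the first lemma is the usual inversion of demand (cf.\ \citealp{HS}).

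\begin{lemma}\label{lem:basic}
Let $S$ be a choice model and let $\mu(x)=\min_{j\in N\cup\{0\}}x_j$.
\begin{itemize}
\item[(a)] $A$ is positive definite, $A^{-1}$ has positive entries, and $D$ is an analytic diffeomorphism from $\R^N$ onto $\Delta$.
\item[(b)] $x\cdot D(x)\le2C+\mu(x)$, and $D_i(x)(x_i-x_j)\le2C$ for all $i,j\in N\cup\{0\}$.
\item[(c)] If a sequence $x^m$ converges in $(-\infty,\infty]^N$ and $x_i^m\to\infty$, then $x_i^mD_i(x^m)\to0$.
\item[(d)] For each $c$, there is $\eta>0$ such that $\{x\mid\Pi(x)\ge\sup\Pi-\eta\}$ is compact.
\item[(e)] If $h:\R^M\to\R$ is $C^1$ with negative partial derivatives, then each non-empty level set of $h$ is a connected manifold that meets each line parallel to $(1,\dots,1)$ exactly once.
\end{itemize}
\end{lemma}

\pf (a) The matrix $A$ is symmetric, has negative off-diagonal entries, and has column sums $a_{0j}>0$. So it is strictly diagonally dominant with positive diagonal. It is therefore positive definite, and the Neumann series shows that $A^{-1}$ has positive entries. Hence $S$ is strictly convex, and $D$ is a diffeomorphism onto an open set. We have $D(x)=q$ exactly when $x$ minimizes $S(x)+q\cdot x$. With $q_0=1-q(N)$, this function is within $C$ of $\sum_{i=0}^nq_i(x_i-\mu(x))$. That sum is coercive if $q\in\Delta$, and unbounded below if one of $q_0,\dots,q_n$ is negative. So the image of $D$ is $\Delta$.

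(b) Convexity gives $S(0)\ge S(x)+x\cdot D(x)$. By (A2),
$$\sum_{i=0}^nD_i(x)(x_i-\mu(x))=x\cdot D(x)-\mu(x)\le2C.$$
All terms of the sum are non-negative, and both claims follow.

(c) Let $I$ be the set of coordinates that tend to $\infty$, and obtain $y^m$ from $x^m$ by halving them. By convexity, $\frac12\sum_{i\in I}x_i^mD_i(x^m)\le S(y^m)-S(x^m)$. The function $S$ is Lipschitz, decreasing in each price and bounded below. So $S(y^m)$ and $S(x^m)$ have the same finite limit.

(d) By (b), $\sup\Pi<\infty$. If the claim fails, there is an unbounded sequence $x^m$ with $\Pi(x^m)\to\sup\Pi$. By (b) it is bounded below, so we may assume that it converges in $(-\infty,\infty]^N$. Let $I\ne\emptyset$ be as in (c), let $R\ge0$ be an upper bound for the margins $x_j^m-c_j$ with $j\notin I$, and pick $i\in I$. For large $m$, obtain $y^m$ from $x^m$ by lowering price $i$ to $c_i+R+1$. All other alternatives lose share, and together they lose at most $D_i(y^m)$. So the operators outside $I$ lose at most $RD_i(y^m)$ in profit. The operators in $I$ earn $o(1)$ at $x^m$ by (c), and at least $(R+1)D_i(y^m)$ at $y^m$. Hence $\Pi(y^m)\ge\Pi(x^m)+D_i(y^m)-o(1)$. As the other prices are bounded below, (A1) shows that $D_i(y^m)$ is bounded away from zero. This is a contradiction.

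(e) Let $h(y)=\gamma$. Each such line contains a point above $y$ and a point below $y$ in all coordinates, and $h$ is strictly monotone along it. By the implicit function theorem, the level set is the graph of a $C^1$ function on a hyperplane. \done

\begin{lemma}\label{lem:agg}
Let $(S,g)$ be aggregative and let $U_i=\{(x_i,G(x))\mid x\in\R^N\}$.
\begin{itemize}
\item[(a)] $U_i$ is open, its sections in both directions are intervals, and $\psi_i(t,\gamma)$ is analytic on $U_i$ with $\partial_t\psi_i<0$ and $\partial_\gamma\psi_i<0$. There is a function $\kappa>0$ with
\begin{equation}\label{eq:kappa}
\partial_\gamma\psi_i(x_i,G(x))=\kappa(x)\,\partial_iG(x)\quad\text{for all }i\in N.
\end{equation}
\item[(b)] For $j\ne k$, the set $F_{\{j,k\}}(p)$ contains a path from $p$ along which $x_j$ increases to $\infty$ and $x_k$ decreases to a finite limit. For $\gamma=G(p)$, we have $\int_{p_j}^\infty\psi_j(t,\gamma)\,dt<\infty$, and $t\psi_j(t,\gamma)\to0$ as $t\to\infty$.
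\item[(c)] Fix $\gamma$ in the range of $G$, and suppose that $h_i(t)=\int_t^\infty|\partial_\gamma\psi_i(s,\gamma)|\,ds$ is finite for all $i$. Then, for some $Z>0$, the map $x\mapsto(h_i(x_i))_{i\in N}$ is a bijection from $\{G=\gamma\}$ onto $\{z\in\R_{++}^N\mid z(N)=Z\}$.
\end{itemize}
\end{lemma}

\pf (a) The map $x\mapsto(x_i,G(x))$ is an analytic submersion, so $U_i$ is open and $\psi_i$ is analytic. The sections are continuous images of the connected sets $\{x_i=t\}$ and $\{G=\gamma\}$. For $j\ne i$ we have $a_{ij}=\partial_\gamma\psi_i\,\partial_jG$. So $\partial_\gamma\psi_i<0$, and $a_{ij}=a_{ji}$ gives \eqref{eq:kappa}. Finally, $\partial_t\psi_i=\partial_iD_i-\partial_\gamma\psi_i\,\partial_iG<0$.

(b) By Lemma \ref{lem:basic}(e), $F_{\{j,k\}}(p)$ is a curve parametrized by $x_j-x_k\in\R$, along which $x_j$ increases and $x_k$ decreases. A third operator $l$ has a constant price on this curve, and hence a constant share. Lemma \ref{lem:basic}(b) gives $x_k\ge p_l-2C/D_l(p)$. So $x_k$ converges and $x_j\to\infty$. Along the path, $\psi_j\,dx_j=-dS-D_k\,dx_k$. Since $S$ is bounded below and $D_k<1$, the integral is finite. The last claim is Lemma \ref{lem:basic}(c).

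(c) Each $h_i$ decreases strictly to $0$, so the map is injective. By \eqref{eq:kappa}, the gradient of $\sum_ih_i(x_i)$ is normal to the connected manifold $\{G=\gamma\}$. So this sum has a constant value $Z$ there. By (b), if $z$ is in the image, then so is every vector obtained by transferring an amount less than $z_j$ from coordinate $j$ to coordinate $k$. Finitely many such transfers lead from $z$ to any other positive vector with the same sum. \done

The third lemma is a converse to the argument of \citet{SS}. Let $|T|\ge3$ and $0<Z\le\infty$. For $i\in T$, let $r_i,d_i:[0,Z)\to\R$ be continuous and zero at $0$, with $d_i$ strictly increasing. Given costs $c$, put $u_i=r_i-c_id_i$. For $e\in\R_+^T$ with $e(T)<Z$, define the exchange game
\begin{equation}\label{eq:w}
w_e(M)=\max\Big\{\sum_{i\in M}u_i(z_i)\ \Big|\ z\in\R_+^M,\ z(M)=e(M)\Big\},\qquad M\subseteq T.
\end{equation}
We call $z\in\R_+^T$ an optimal division of $s$ if it attains $w_e(T)$ when $e(T)=s$.

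\begin{lemma}\label{lem:exchange}
Fix $k\in T$, a cost $c_k$ and a compact interval $J\subset(0,Z)$. Suppose that, whenever the other costs are sufficiently large,
\begin{itemize}
\item[(i)] $(T,w_e)$ has a non-empty core for every $e\in\R_{++}^T$ with $e(T)<Z$, and
\item[(ii)] giving everything to $k$ is not an optimal division of any $s\in J$.
\end{itemize}
Then $u_k$ is concave on $J$.
\end{lemma}

\pf Set all other costs equal to a large number $R$, and let $V_R(s)$ be the value of an optimal division of $s$. This is a continuous function of $s$. For $i\ne j$, each player belongs to exactly two of the coalitions $T\setminus\{i\}$, $T\setminus\{j\}$ and $\{i,j\}$. So (i) gives
\begin{equation}\label{eq:three}
2w_e(T)\ge w_e(T\setminus\{i\})+w_e(T\setminus\{j\})+w_e(\{i,j\}).
\end{equation}
By continuity, this also holds when $e$ has zero coordinates.

For large $R$ we have $u_j<u_k$ on $J$ for all $j\ne k$. Together with (ii), this shows that every optimal division of every $s\in J$ has two positive coordinates. These divisions form a compact set. So there is $\delta>0$ such that each of them has two coordinates larger than $\delta$.

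Let $0<\varepsilon<\delta$ and $s\pm\varepsilon\in J$. Let $z$ and $z'$ be optimal divisions of $s-\varepsilon$ and $s+\varepsilon$, and choose $i\ne j$ with $z_i',z_j'>\delta$. Since $(z_i+z_j')+(z_j+z_i')\le2s$, we may assume that $z_i+z_j'\le s$. Put
$$e_i=z_i+\varepsilon,\qquad e_j=z_j'-\varepsilon,$$
and divide $s-z_i-z_j'$ among the other players. Then $e\ge0$, $e(T)=s$, and
$$e(T\setminus\{i\})=z(T\setminus\{i\}),\qquad e(T\setminus\{j\})=z'(T\setminus\{j\}),\qquad e_i+e_j=z_i+z_j'.$$
So $T\setminus\{i\}$ can use its part of $z$, $T\setminus\{j\}$ can use its part of $z'$, and $\{i,j\}$ can use $(z_i,z_j')$. Every coordinate of $z$ and of $z'$ is used exactly once. By \eqref{eq:three},
$$2V_R(s)\ge V_R(s-\varepsilon)+V_R(s+\varepsilon).$$
A continuous function with this property for all small $\varepsilon$ is concave, so $V_R$ is concave on $J$.

Now fix $s\in J$ and let $R\to\infty$. We have $V_R(s)\ge u_k(s)$. Hence, in optimal divisions, $Rd_j(z_j)$ stays bounded for $j\ne k$, and so $z_j\to0$. It follows that $V_R(s)\le u_k(z_k)+\sum_{j\ne k}r_j(z_j)\to u_k(s)$. Thus $u_k$ is a pointwise limit of concave functions on $J$. \done

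\pfof{th:agg}

\step{Step 1. Optimal initial prices.} Suppose that $p$ maximizes $\Pi$ on $F_N(p)$ and that $y$ is in the core. Then $y_i\ge\pi_i(p)$ for all $i$ and $y(N)=\Pi(p)$. So $y_i=\pi_i(p)$ for all $i$, and
\begin{equation}\label{eq:allopt}
p\text{ maximizes }\Pi_M\text{ on }F_M(p)\text{ for every }M.
\end{equation}
With $m=p-c$ we have $\nabla\Pi(p)=D-Am$. The Lagrange condition $\nabla\Pi=\lambda\nabla G$ for $N$ thus reads
$$m=m(p,\lambda):=A(p)^{-1}\big(D(p)-\lambda\nabla G(p)\big).$$
The Lagrange condition for a coalition $M$ then says that, at $p$,
\begin{equation}\label{eq:foc}
\lambda\nabla_MG-\sum_{k\in N\setminus M}m_k(p,\lambda)\nabla_MD_k\quad\text{is a multiple of }\nabla_Mg_M.
\end{equation}
Let $X$ be the set of all $(p,\lambda)\in\R^N\times\R$ that satisfy \eqref{eq:foc} for every $M$. It is the common zero set of finitely many analytic $2\times2$ determinants. So $X$ is either null or the whole space.

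\step{Step 2. If $X$ is the whole space, then $(S,g)$ is aggregative.} By Lemma \ref{lem:basic}(a), $m(p,0)$ has positive coordinates. Take $M=N\setminus\{k\}$. With $\lambda=0$, \eqref{eq:foc} shows that $\nabla_MD_k$ is parallel to $\nabla_Mg_M$. With $\lambda=1$, it then shows that $\nabla_MG$ is parallel to $\nabla_Mg_M$. All three vectors are non-zero. So $\nabla_{N\setminus\{k\}}D_k$ is everywhere parallel to $\nabla_{N\setminus\{k\}}G$. The sets $\{x_k=t,\ G=\gamma\}$ are connected by Lemma \ref{lem:basic}(e), so $D_k$ is constant on each of them. This defines $\psi_k$.

For any non-empty $M\ne N$, the vector $\sum_{k\in N\setminus M}m_k(p,0)\nabla_MD_k$ is positive. It is parallel to $\nabla_MG$ by the above, and to $\nabla_Mg_M$ by \eqref{eq:foc}. So, for fixed $x_{N\setminus M}$, each of $G$ and $g_M$ is constant on the connected level sets of the other. This is \eqref{eq:common}.

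\step{Step 3. If $X$ is null, then $g$ is not stable.} The image $X'$ of $X$ under $(p,\lambda)\mapsto(p-m(p,\lambda),G(p))$ is null. By Step 1, if $(c,\gamma)\notin X'$ and $p$ maximizes $\Pi$ subject to $G=\gamma$, then the core is empty. This proves the second claim of the theorem. It remains to show that such a maximizer exists for an open set of pairs $(c,\gamma)$.

Let $\Pi^0$ be the joint profit for a positive cost vector $c^0$, let $P=\sup\Pi^0$, and take $\eta$ from Lemma \ref{lem:basic}(d). Let $\max_i|c_i-c_i^0|<\eta/4$, so that $|\Pi-\Pi^0|<\eta/4$ everywhere. Let $\gamma$ belong to the non-empty open set $G(\{\Pi^0>P-\eta/4\})$. Then $\{G=\gamma\}$ contains a point with $\Pi>P-\eta/2$. Outside the compact set $\{\Pi^0\ge P-\eta\}$ we have $\Pi<P-3\eta/4$. So the maximum on $\{G=\gamma\}$ is attained. \done

\pfof{th:no}

Suppose that some safeguard is stable. By Theorem \ref{th:agg} and \eqref{eq:kappa}, $a_{ij}=\kappa\,\partial_iG\,\partial_jG$ for distinct $i,j\in N$. Hence, for every numbering of the operators,
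\begin{equation}\label{eq:tetrad}
a_{12}a_{34}=a_{13}a_{24}\quad\text{at all prices.}
\end{equation}
We contradict this in each case.

(a) Let $W_i=\xi_i-x_i$. Then $a_{ij}$ is the density of $W_i-W_j$ at $0$, times the conditional probability that $i$ and $j$ are the best alternatives given $W_i=W_j$. Lower $x_1,\dots,x_4$ by a common amount that tends to $\infty$. For $i,j\le4$, $a_{ij}$ converges to the same expression $\bar a_{ij}$ for a choice among $1,\dots,4$ only. These limits satisfy \eqref{eq:tetrad}.

Modulo $(1,1,1,1)$, the vector $(W_1,\dots,W_4)$ is a non-degenerate normal vector in a three-dimensional space. Its mean $\nu$ can be given any value by the choice of prices. Equip this space with the inner product for which the covariance is the identity. Let $\omega_k$ be the class of minus the $k$-th unit vector, so that $\sum_k\omega_k=0$ and any three of them form a basis. If $\{i,j,k,l\}=\{1,2,3,4\}$, then $i$ and $j$ tie for best exactly on the cone $C_{kl}$ spanned by $\omega_k$ and $\omega_l$. So $\bar a_{ij}(\nu)$ is a positive constant times $\int_{C_{kl}}e^{-|y-\nu|^2/2}dy$. By Laplace's method,
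$$\lim_{\tau\to\infty}-\frac{2}{\tau^2}\ln\bar a_{ij}(\tau\nu)=\operatorname{dist}(\nu,C_{kl})^2=|\nu|^2-R_{kl},\qquad R_{kl}:=\max_{y\in C_{kl}}\big(2\langle\nu,y\rangle-|y|^2\big).$$
Thus \eqref{eq:tetrad} implies $R_{12}+R_{34}=R_{13}+R_{24}$. Put $t_k=\langle\nu,\omega_k\rangle$. Then $R_{kl}$ depends only on $(t_k,t_l)$, and it is zero if both are non-positive.

Since $\sum_k\omega_k=0$, we can number the operators so that $\langle\omega_1,\omega_2\rangle<0$. For small $s\ge0$, choose $\nu$ with $(t_1,t_2,t_3,t_4)=(1,-s,-\frac12,s-\frac12)$. Then $R_{34}=R_{24}=0$, and $R_{13}$ does not depend on $s$. So $R_{12}$ does not depend on $s$ either. However, if $\Gamma$ is the Gram matrix of $\omega_1,\omega_2$, then $\Gamma^{-1}(1,-s)^\top$ has positive entries for small $s$. Hence $R_{12}=(1,-s)\Gamma^{-1}(1,-s)^\top$, which is strictly convex in $s$. This is a contradiction.

(b) Let $1,2$ be in the nest and $3,4$ outside it. By \eqref{eq:nl}, $a_{12}a_{34}>\beta^2D_1D_2D_3D_4=a_{13}a_{24}$.

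(c) Take $x_1=x_2$ and $x_3=x_4$. Then $s_2/s_1$ and $s_4/s_3$ are non-random, and \eqref{eq:tetrad} becomes $\E[\beta s_1^2]\,\E[\beta s_3^2]=\E[\beta s_1s_3]^2$. By the equality case of the Cauchy--Schwarz inequality, $\ln(s_1/s_3)=\alpha_1-\alpha_3-\beta(x_1-x_3)$ is almost surely constant. Two different values of $x_1-x_3$ show that $\beta$ and $\alpha_1-\alpha_3$ are both almost surely constant, a contradiction. \done

\pfof{th:ms}

Here $G$ is the total share $Q=1-D_0$. Suppose first that the safeguard is stable, so that Lemma \ref{lem:agg} applies by Theorem \ref{th:agg}.

\step{Step 1. The functional form.} Inverting $\psi_i$ in its first argument gives $x_i=f_i(q_i,Q)$ for $q=D(x)$. The function $f_i$ is analytic on $\{0<q_i<Q<1\}$, with a negative derivative in $q_i$. The Jacobian of $D^{-1}$ is $-A^{-1}$, which is symmetric with negative entries. Its $(i,j)$ entry for $j\ne i$ is $\partial_Qf_i(q_i,Q)$. As $n\ge3$, it follows that
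$$\partial_Qf_i(q_i,Q)=\partial_Qf_j(q_j,Q)<0\quad\text{whenever }q_i+q_j<Q.$$
Any two values of $q_i$ can be compared with the same small $q_j$. So all these derivatives equal one function of $Q$, which we write as $-B'(Q)$. Then $f_i(q_i,Q)=\varphi_i(q_i)-B(Q)$, and \eqref{eq:mdm} holds with $\varphi_0(q_0)=B(1-q_0)$.

\step{Step 2. Concavity.} Put $r_i(z)=z\varphi_i(z)$, $d_i(z)=z$, $T=N$ and $Z=1$. By Lemma \ref{lem:agg}(b), $r_i(z)\to0$ and $r_i(z)/z\to\infty$ as $z\downarrow0$. Let $e=D(p)$. By \eqref{eq:common} and \eqref{eq:mdm}, coalition $M$ can reach exactly the vectors $q\in\Delta$ with $q_{N\setminus M}=e_{N\setminus M}$ and $q(M)=e(M)$. So
$$v(M)=w_e(M)-B(e(N))\,e(M).$$
The last term is additive in $M$. Hence $w_e$ has a non-empty core for all $e\in\Delta$. It is never optimal to give all of $s\in(0,1)$ to one player $k$: moving $\varepsilon$ to a player $j$ costs $O(\varepsilon)$, while $u_j(\varepsilon)/\varepsilon\to\infty$. By Lemma \ref{lem:exchange} with $c_k=1$, $r_k$ is concave on $(0,1)$.

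\step{Step 3. The converse.} Assume \eqref{eq:mdm} and concavity. Let $x_{N\setminus M}=p_{N\setminus M}$, $q=D(x)$ and $e=D(p)$. For $k\in N\setminus M$ we have $\varphi_k(q_k)-\varphi_k(e_k)=\varphi_0(q_0)-\varphi_0(e_0)$. So $q_k-e_k$ has the same sign as $q_0-e_0$. Hence $q(M)=e(M)$ if and only if $q_0=e_0$, which is \eqref{eq:common}. The pair is thus regular with $B_i(Q)=\varphi_0(1-Q)$, and Theorem \ref{th:mse} applies. \done

\pfof{th:cs}

Here $G=S$. Suppose first that the safeguard is stable, so that Lemma \ref{lem:agg} applies.

\step{Step 1. An exchange game.} Since $\partial_iS=-\psi_i$, \eqref{eq:kappa} shows that $\partial_\gamma\ln\psi_i(x_i,S(x))$ is the same for all $i$. On $\{S=\gamma\}$, this common value is a function of $x_1$ alone and also of $x_2$ alone. As $n\ge3$, the differentials $dx_1$ and $dx_2$ are linearly independent on this connected manifold. So the value depends only on $\gamma$. Integrating in $\gamma$ gives
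$$\psi_i(t,\gamma)=f_i(t)/Y'(\gamma),$$
where $Y$ is analytic with $Y'>0$, and $f_i:\R\to(0,\infty)$ is analytic with $f_i'<0$. By Lemma \ref{lem:agg}(b), $H_i(t)=\int_t^\infty f_i$ is finite and $tf_i(t)\to0$ as $t\to\infty$. Since $f_i$ is positive and decreasing, $H_i$ maps $\R$ onto $(0,\infty)$. The functions $Y(S(x))$ and $\sum_iH_i(x_i)$ have the same gradient, so we may take them to be equal.

Put $z_i=H_i(x_i)$, $d_i=f_i\circ H_i^{-1}$, $r_i=H_i^{-1}\cdot d_i$ and $y=Y'\circ Y^{-1}$. Then $r_i$ and $d_i$ tend to $0$ at $0$, and
\begin{equation}\label{eq:iia}
D_i=d_i(z_i)/y(z(N)).
\end{equation}
Keeping $S$ constant means keeping $z(N)$ constant. So $v=w_e/y(e(N))$, with $e_i=H_i(p_i)$, $T=N$ and $Z=\infty$. In particular, $w_e$ has a non-empty core for all positive $e$.

\step{Step 2. Each $d_k$ is convex.} Let $J\subset(0,\infty)$ be a compact interval and let $c_k>\max_JH_k^{-1}$. Then $u_k=(H_k^{-1}-c_k)d_k$ has a negative derivative on $J$. For $j\ne k$ and any $c_j$, we have $u_j(\varepsilon)>0$ for small $\varepsilon>0$. So it is not optimal to give all of $s\in J$ to $k$. By Lemma \ref{lem:exchange}, $r_k-c_kd_k$ is concave on $J$. Dividing by $c_k$ and letting $c_k\to\infty$ shows that $d_k$ is convex on $J$, and hence on $(0,\infty)$.

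\step{Step 3. Each $d_k$ is linear.} By (A1), the total share $Q=\sum_id_i(z_i)/y(z(N))$ has a positive derivative in $z_j$. This means that
$$d_j'(z_j)>y'(z(N))\,Q.$$
Let $k\ne j$, and let $z_k\to\infty$ with the other coordinates fixed. Then $x_k\to-\infty$, so $D_k\to1$ and $Q\to1$ by Lemma \ref{lem:basic}(b). Hence $\limsup_{s\to\infty}y'(s)\le d_j'(z_j)$. By convexity and \eqref{eq:iia},
$$\sup d_k'=\lim_{z_k\to\infty}\frac{d_k(z_k)}{z_k}=\lim_{s\to\infty}\frac{y(s)}{s}\le d_j'(z_j).$$
This holds for all $j\ne k$ and all $z_j>0$. So all $d_i'$ equal one constant $\beta>0$. Then $H_i'=-\beta H_i$, so $H_i(t)=e^{\alpha_i-\beta t}$ for some $\alpha_i$, and \eqref{eq:iia} gives \eqref{eq:logit}.

\step{Step 4. The converse.} Assume \eqref{eq:logit} and put $H=\sum_ie^{\alpha_i-\beta x_i}$. The gradients of $S$ and $H$ are parallel. By Lemma \ref{lem:basic}(e), $S=\Psi(H)$ for an analytic $\Psi$ with $\Psi'>0$. So $D_i=\beta\Psi'(H)e^{\alpha_i-\beta x_i}$. This is \eqref{eq:reg} with $\varphi_i(q)=(\alpha_i-\ln q)/\beta$ and $B_i=-\beta^{-1}\ln(\beta\Psi'\circ\Psi^{-1})$. As $q\varphi_i(q)$ is concave and \eqref{eq:common} holds by definition, Theorem \ref{th:mse} applies. \done

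\pfof{th:all}

Sufficiency is Theorem \ref{th:mse}. Let $g$ be totally stable. By Theorem \ref{th:agg}, $(S,g)$ is aggregative.

\step{Step 1. Lemma \ref{lem:agg}(c) applies for almost every $\gamma$.} Let $\{t_0\}\times[\gamma_0,\gamma_1]\subset U_i$. By Lemma \ref{lem:agg}(b), $[t_0,\infty)\times[\gamma_0,\gamma_1]\subset U_i$, and Tonelli's theorem gives
$$\int_{\gamma_0}^{\gamma_1}\!\int_{t_0}^\infty|\partial_\gamma\psi_i|\,dt\,d\gamma=\int_{t_0}^\infty\big(\psi_i(t,\gamma_0)-\psi_i(t,\gamma_1)\big)\,dt<\infty.$$
Countably many such intervals cover the range of $G$. So all $h_i$ are finite for almost every $\gamma$.

\step{Step 2. One level set.} Fix such a $\gamma$. On $(0,Z)$ define $d_i(z)=\psi_i(h_i^{-1}(z),\gamma)$ and $r_i=h_i^{-1}\cdot d_i$. Both tend to $0$ at $0$, and $d_i$ is strictly increasing. Fix $k$ and a set $T$ of three operators that contains $k$. Since $n\ge4$, every $e\in\R_{++}^T$ with $e(T)<Z$ equals $(h_i(p_i))_{i\in T}$ for some $p$ with $G(p)=\gamma$. By Lemma \ref{lem:agg}(c), the subgame on $T$ is then $(T,w_e)$, and $F_T(p)$ corresponds to the positive divisions of $e(T)$. So, for all costs, $w_e$ has a non-empty core and every $s\in(0,Z)$ has a positive optimal division.

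Suppose that, for some costs, it were optimal to give all of $s$ to $k$. As $d_k$ is strictly increasing, this would be the only optimal division after lowering $c_k$. That is impossible. By Lemma \ref{lem:exchange}, $r_k-c_kd_k$ is therefore concave on $(0,Z)$ for every real $c_k$. So $r_k$ is concave and, letting $c_k\to\pm\infty$, $d_k$ is linear. Thus $h_k$ is a constant multiple of $\psi_k(\cdot,\gamma)$. Differentiating shows that $\partial_\gamma\psi_k/\partial_t\psi_k$ does not depend on $t$ at this $\gamma$.

\step{Step 3. All level sets.} By continuity, the $t$-derivative of this ratio vanishes on all of $U_k$. So the ratio equals $B_k'(\gamma)$ for an analytic function $B_k$. Let $f_k(q,\gamma)$ be the inverse of $\psi_k$ in its first argument. It is analytic on the open set $\{(D_k(x),G(x))\mid x\in\R^N\}$, with $\partial_qf_k<0$ and $\partial_\gamma f_k=-B_k'(\gamma)$. For each $q\in(0,1)$, the possible values of $\gamma$ form a non-empty open interval, because $\{D_k=q\}$ is non-empty and connected by Lemma \ref{lem:basic}(a). Hence $f_k(q,\gamma)=\varphi_k(q)-B_k(\gamma)$, which is \eqref{eq:reg}. That interval contains a level $\gamma$ as in Step 2. At this level, $qf_k(q,\gamma)=r_k(d_k^{-1}(q))$ is concave in $q$. So $(q\varphi_k(q))''\le0$ at every $q\in(0,1)$. \done

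\pfof{th:mse}

\step{Step 1. The feasible sets.} A regular pair is aggregative, with $\psi_i(t,\gamma)=\varphi_i^{-1}(t+B_i(\gamma))$. Let $\gamma=G(p)$. Then $\partial_\gamma\psi_i=b_i\,\partial_t\psi_i$, so $b_i>0$ by Lemma \ref{lem:agg}(a). By Lemma \ref{lem:agg}(b), $h_i=b_i\psi_i(\cdot,\gamma)$. Now Lemma \ref{lem:agg}(c) and \eqref{eq:common} give \eqref{eq:shares}. On $\{G=\gamma\}$, an operator $i$ with share $q$ earns
$$u_i(q)=q\big(\varphi_i(q)-B_i(\gamma)-c_i\big).$$
This function is concave. By Lemma \ref{lem:agg}(b), $u_i(q)\to0$ and $u_i(q)/q\to\infty$ as $q\downarrow0$.

\step{Step 2. Optimal prices.} Fix a non-empty $T\subseteq N$ and extend each $u_i$ to $[0,1]$ by its limits, allowing the value $-\infty$ at $1$. The function $\sum_{i\in T}u_i(q_i)$ is upper semicontinuous. So it has a maximizer $q^*$ on the closure of the set \eqref{eq:shares} for $T$. Suppose that $q_j^*=0$, and take $k\in T$ with $q_k^*>0$. Move $\varepsilon$ units of weighted share from $k$ to $j$. By concavity, $k$ loses at most a constant times $\varepsilon$, whereas $u_j(\varepsilon/b_j)/\varepsilon\to\infty$. This contradicts optimality. So $q^*$ is positive and $v(T)$ is attained.

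\step{Step 3. The core.} At any maximizer $q^*$ there is $\lambda$ with $u_i'(q_i^*)=\lambda b_i$ for all $i\in T$. For $T=N$ this is the stated formula for $\lambda$. Put $y_i=u_i(q_i^*)-\lambda b_i(q_i^*-e_i)$, so that $y(T)=v(T)$. By concavity,
$$y_i\ge u_i(q_i)-\lambda b_i(q_i-e_i)\quad\text{for all }q_i.$$
Let $M\subseteq T$, let $q$ belong to \eqref{eq:shares}, and sum over $i\in M$. The terms with $\lambda$ cancel, so $y(M)\ge v(M)$. Thus $y$ is in the core of the subgame on $T$. For $T=N$ it is the allocation $MSE$. \done

\pfof{th:K}

(a) Let $X$ be the set of all $p$ that maximize $\Pi$ on $\R^N$ for some $c$. At such a point, $m=p-c=A^{-1}D$ is positive. By Lemma \ref{lem:basic}(d), the map $p\mapsto p-A(p)^{-1}D(p)$ sends $X$ onto $\R^N$. So $X$ is not null.

For each $k$, the Jacobian of $G$ with respect to $x_{N\setminus\{k\}}$ has its largest rank outside a null set. Take $p\in X$ outside these null sets, and let $M=N\setminus\{k\}$. By the constant rank theorem, $F_M(p)$ is a manifold near $p$ whose tangent space is the kernel of this Jacobian. The argument for \eqref{eq:allopt} applies unchanged. So $\nabla_M\Pi_M(p)=-m_k\nabla_MD_k(p)$ lies in the span of $\nabla_MG_1,\dots,\nabla_MG_K$. Applying this to each $k\in I$, we see that all rows of $(a_{ij}(p))_{i\in I,j\in J}$ lie in the span of $\nabla_JG_1,\dots,\nabla_JG_K$. The minors of order $K+1$ thus vanish on a set that is not null, and hence everywhere.

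(b) Let $I$ and $J$ be disjoint, each with one operator from every nest. By \eqref{eq:nl}, after scaling rows and columns, the matrix in (a) is the $L\times L$ matrix of ones plus a positive diagonal matrix. It has rank $L$, so $K\ge L$.

Now let $G=(Q_1,\dots,Q_L)$. When $G$ is fixed, so is $D_0$. By \eqref{eq:berry}, the price of $i\in N_l$ is then a constant minus $(\sigma_l/\beta)\ln q_i$. So $M$ can reach exactly the positive share vectors that preserve the share of each outsider and each total $q(M\cap N_l)$. The profit $u_i(q_i)$ is concave, with $u_i(q)\to0$ and $u_i(q)/q\to\infty$ as $q\downarrow0$. The game is therefore a sum of $L$ games, one for each nest. Steps 2 and 3 of the proof of Theorem \ref{th:mse}, with unit weights, give a core allocation of each. Together they form a core allocation of the sum.

(c) Let $L=\lfloor n/2\rfloor$, $I=\{1,\dots,L\}$ and $J=\{L+1,\dots,2L\}$, and take $x_i=x_{L+i}=i$ for $i\in I$. Then
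$$a_{i,L+j}=e^{\alpha_i+\alpha_{L+j}}\,\E\big[\beta s_0^2\,e^{-i\beta}e^{-j\beta}\big].$$
Up to scaling, this is a Gram matrix of the functions $e^{-\beta},\dots,e^{-L\beta}$. They are linearly independent on an infinite support, because a non-zero polynomial has finitely many roots. So the rank is $L$, and (a) gives $K\ge L$. \done

\end{document}
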